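# Superexponential Lower Bounds for Formulations of the Nested Pairs Scaffolding Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Pairs Scaffolding orders and orients contigs so as to maximise a score of non-crossing inverted pairs. Its known integer program creates a vertex for every copy of every contig. We determine how much smaller a model can be in the worst case if it still describes the convex hull of the link counts and the score. Let the cost of a linear or semidefinite formulation of order $r$ with $t$ binary variables be $2^t r$. For $k$ contigs of mean multiplicity at most $\mu$, where $\mu$ lies between a large constant and $k$, the worst-case optimal cost is $\mu^{\Theta(k)}$. It thus reaches $k^{\Theta(k)}$, whereas $2^{O(k)}$ suffices in this range if pairs may cross and are merely counted. No complexity hypothesis is used.

**Keywords:** Scaffolding · Inverted repeats · Integer programming · Extended formulation · Coin weighing

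## 1 Introduction

Scaffolding puts assembled fragments of a genome, the *contigs*, in order and orients them. For chloroplasts, Epain and Andonov [4] guide this step by the inverted repeats: copies of a contig are paired in opposite orientations, and the pairs may not cross. They model this *Nested Pairs Scaffolding Problem* (NPSP) by an integer program, report very small relaxation gaps, and prove NP-hardness from the longest path problem. Their later paper [5] treats more types of repeats. One may hope to make the relaxation exact, or to use far fewer binary variables by not expanding the multiplicities. For ordinary tours, multiplicities are indeed cheap: the many-visits travelling salesman problem on $k$ cities is solvable in single-exponential time [2].

We show that nesting makes multiplicities expensive. Some instances with $k$ contigs and at most $k^2$ copies need exact relaxations of size $k^{\Omega(k)}$. On them, every formulation of size $2^{O(k)}$, in the sense of Section 2.2, needs $\Omega(k\log k)$ binary variables. We also give linear formulations that match the size bound up to the constant in the exponent. The known bounds for tour polytopes [10,18] are only single-exponential in the number of vertices, and we know of no earlier bound beyond $2^{\Omega(k)}$ for NPSP.

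The closest technique is that of Knop, Pilipczuk and Wrochna [14], who use coin weighing to compress $\nu$ equations into $O(\nu/\log\nu)$. Their columns are arbitrary vectors. Ours must be walks in a small graph, where they can exchange parts, be reversed and pair with each other. Preventing this is the main work. We start from a sparse system with an exponential lower bound. Such bounds were conjectured in [11] and recently obtained in [20]; see also [15,17]. We claim no novelty for that ingredient, but prove the version we need.

## 2 Problem Description

### 2.1 Definitions and Notations

Logarithms are binary. Auxiliary letters are local to their subsection.

**Contigs and Links** An instance $I$ has $k\ge2$ contigs. Each contig $c$ has a multiplicity $c_{mult}\ge1$, and $N=\sum_c c_{mult}$. The seed $\sigma$ has multiplicity 1. The reverse of an oriented contig or word $u$ is $\bar u$. Links are ordered pairs of oriented contigs, and $u\to v$ is a link exactly when $\bar v\to\bar u$ is. Equivalently, each contig has a left end $c^-$ and a right end $c^+$, and a link joins two ends.

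**Scaffolds and Pairs** A *scaffold* is a cyclic word of oriented contigs that starts with $\sigma$, has consecutive letters linked, and uses each $c$ at most $c_{mult}$ times. Draw it on a circle. A *pair* is a chord between positions carrying $u$ and $\bar u$. A *pairing* is a set of non-crossing pairs with distinct endpoints. Two pairs $\{i,j\}$ and $\{i+1,j-1\}$ form an *adjacency*. The *score* is the number of pairs plus the number of adjacencies, as in [4].

### 2.2 Formulations and Results

To a scaffold with a pairing, associate the vector listing the number of uses of each link, followed by the score. In the model of [4], this means summing the edge variables over occurrences and keeping the objective value. Let $Q(I)$ be the convex hull of these vectors, and $Q^*(I)$ its face of maximum score.

A *formulation* of a polytope $Q$ is a system of linear equations in a positive semidefinite (PSD) matrix of order $r\ge1$ and $t$ binary variables, together with an affine map. The image of the feasible set must have convex hull $Q$. The *cost* is $2^tr$. Linear programs are the case of diagonal matrices, and bounded integer variables can be written in binary. Adding one equation turns a formulation of $Q(I)$ into one of $Q^*(I)$.

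**Theorem 1.** *Every $Q(I)$ has a linear formulation without binary variables, of order at most $\min\{(1+N/k)^{O(k)},\ k^{O(k)}\log N\}$. If pairs may cross and the score counts only pairs, order $2^{O(k)}\log N$ suffices.*

**Theorem 2.** *There are constants $\gamma,\mu_0>0$ with the following property. Whenever $\mu_0\le\mu\le k$, there is an instance $I$ with $k$ contigs and $N\le\mu k$ such that every formulation of $Q^*(I)$, hence of $Q(I)$, has cost at least $\mu^{\gamma k}$. This also holds if the score counts only the pairs of a non-crossing pairing.*

The last sentences of the two theorems show that the superexponential cost comes from the non-crossing condition, constraint (12) of [4].

## 3 Modelling Scaffolds as Derivations: Linear Formulations

We prove Theorem 1 using context-free grammars whose rules carry vectors. The vector of a derivation is the sum over the rules it uses.

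**Acyclic Grammars** Give each rule a variable $y\ge0$. The *balance equations* say that each nonterminal is expanded as often as it is produced, and the start symbol once more. If the grammar is acyclic, they are a linear formulation of the convex hull of the derivation vectors. Indeed, given $y$, expand each nonterminal by a random rule chosen proportionally to $y$. By induction in topological order, the expected rule counts equal $y$.

**Small Multiplicities** Take one nonterminal for each choice of a first letter, a last letter, a vector of contig counts, and a flag declaring the two extreme positions paired. Rules create a letter, concatenate two linked words, forget the flag, or enclose a possibly empty word in a pair. Enclosing scores 2 if the inner word is flagged, and 1 otherwise. Start rules close the circle at $\sigma$. Each rule carries its score and the links it creates. This grammar is acyclic, and its number of rules is
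$$O\Big(k^4\prod_c(c_{mult}+1)^2\Big)\le(1+N/k)^{O(k)}.$$
Every vector defining $Q(I)$ is derived. A derivation may undercount the score, but its vector stays in $Q(I)$ because the empty pairing scores 0.

**Systems with Few Rows** Let the integer matrix $A$ have $m$ rows and columns of $\ell_1$-norm at most $H$. Lemma 4 and Theorem 7 of [13] give the following. Every nonnegative integer vector $y$ with $\|y\|_1>1$ is a sum $y'+y''$ of two such vectors of norm at most $\frac56\|y\|_1$, with $\|Ay'-Ay/2\|_\infty\le2H$.

Suppose that all nonnegative integer solutions of $Ay=b$ have norm at most $Z$. As in [13], take nonterminals $(i,b')$ with $i=O(\log Z)$ and $\|b'-2^{-i}b\|_\infty\le4H$, and rules
$$(i,b')\to(i+1,b'')\,(i+1,b'-b'').$$
At the last level, $b'$ produces a column equal to $b'$, or nothing if $b'=0$. This acyclic grammar generates exactly the solutions. It has $O(H)^{2m}\log Z$ rules, plus at most one per column.

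**Large Multiplicities** For each oriented contig $u$ other than the seed, define two *items*: the letter $u$, and a nonterminal $[u]$ for words enclosed by a pair $u,\bar u$. For each item $\alpha$, add a nonterminal $\alpha^*$. Let $\omega$ range over the possibly empty words $\alpha_1^*\cdots\alpha_j^*$ with distinct items. Take the rules
$$S\to\sigma\omega,\qquad[u]\to u\omega\bar u,\qquad[u]\to u[v]\bar u,\qquad\alpha^*\to\alpha,\qquad\alpha^*\to\alpha^*\omega\alpha^*,$$
with scores $0,1,2,0,0$. Each symbol on a right-hand side determines its first and last letters. Keep only the rules whose consecutive symbols are linked, cyclically for $S$, and let them carry these links.

Any sequence of items splits into blocks that begin and end with the same item, with different items for different blocks: cut after the last occurrence of the first item, and repeat. By induction, $\alpha^*$ derives every linked block from $\alpha$ to $\alpha$. So every scaffold with a pairing is derived with its full score. There are $O(k)$ nonterminals and $k^{O(k)}$ rules.

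By Esparza's theorem [8], nonnegative integer rule counts come from a derivation exactly when they are balanced and every expanded nonterminal is reachable from $S$ through used rules. Enumerate the $k^{O(k)}$ trees rooted at $S$ on subsets of the nonterminals. For each tree, allow only rules that expand its nodes. Require balance, the multiplicity bounds, and at least one used rule realising each tree arc.

With slack variables, this is a system with $m,H=O(k)$. A word of length at most $N$ takes $O(N)$ rules to derive, so $Z=O(kN)$. The resulting acyclic grammars have $k^{O(k)}\log N$ rules in total.

**Crossing Pairs** Following [2], split the links of a scaffold into a remainder and an arborescence rooted at $\sigma$ that spans the set $W$ of visited oriented contigs. There are $2^{O(k)}$ choices of $W$ and the out-degrees of the arborescence. With these choices as nonterminals, the arborescences are generated by removing one leaf at a time.

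Given such a choice, the remainder lies within $W$ and must satisfy only flow conservation, one visit to the seed, and the multiplicity bounds. The number of pairs on $c$ is bounded only by the numbers of visits to $c$ and to $\bar c$. This system has $m=O(k)$ and $H=O(1)$, which gives $2^{O(k)}\log N$ rules. Theorem 1 follows. $\square$

## 4 Complexity Analysis

We construct a hard system of $\nu$ sparse equations, express it as a routing problem on $O(\nu/\log\mu)$ vertices, and express that problem as NPSP.

### 4.1 A Hard Sparse System

Matrix norms are Frobenius norms unless stated otherwise. For a matrix-valued function $g=\sum_U\hat g(U)\chi_U$ on $\{\pm1\}^n$, where $\chi_U(x)=\prod_{i\in U}x_i$, put $g_\rho=\sum_U\rho^{|U|}\hat g(U)\chi_U$.

**Lemma 1.** *If $g$ has PSD values and $0<\rho<1$, there is a PSD block matrix $\Gamma=(\Gamma_{UV})_{U,V\subseteq[n]}$ with*
$$g_\rho=\sum_{U,V}(2\rho)^{|U|+|V|}\,\Gamma_{UV}\,\chi_U\chi_V,\qquad\|\Gamma\|^2\le\mathbb E\|g\|^2 .$$

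*Proof.* First let $n=1$ and $g(x)=A+xB$. The matrices $P_\pm=A\pm\rho B$ satisfy $c^{-1}P_-\preceq P_+\preceq cP_-$, where $c=(1+\rho)/(1-\rho)$. On their common range, put
$$T=P_-^{-1/2}\big(P_-^{1/2}P_+P_-^{1/2}\big)^{1/2}P_-^{-1/2}.$$
Then $TP_-T=P_+$. The square root is operator monotone, so $c^{-1/2}\mathrm I\preceq T\preceq c^{1/2}\mathrm I$. Hence the symmetric matrix $J=(T-\mathrm I)(T+\mathrm I)^{-1}$ has operator norm at most $\rho$.

With $C=(T+\mathrm I)P_-(T+\mathrm I)/4$ we have $(\mathrm I\pm J)C(\mathrm I\pm J)=P_\pm$. Thus $A=C+JCJ$ and $\rho B=CJ+JC$. The PSD matrix
$$\Gamma=\begin{pmatrix}C&CJ/(2\rho)\\ JC/(2\rho)&JCJ/(4\rho^2)\end{pmatrix}$$
therefore represents $g_\rho$. Since $0\preceq C\preceq A$, we have $\|C\|\le\|A\|$. Since $\operatorname{tr}(CJCJ)\ge0$, we have $2\|CJ\|^2\le\rho^2\|B\|^2$. So
$$\|\Gamma\|^2\le\|A\|^2+\big(\tfrac14+\tfrac1{32}\big)\|B\|^2\le\mathbb E\|g\|^2.$$

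For general $n$, apply this to $x_1$ for each value of the other coordinates. Then apply induction to the resulting PSD-valued function of $x_2,\dots,x_n$. The representation is linear in $\Gamma$, so it commutes with smoothing in those coordinates. $\square$

The *PSD rank* of a matrix $S$ is the least order of PSD matrices with $S(x,y)=\operatorname{tr}f(x)g(y)$. The next proof uses approximation by low-degree squares [16], a truncated planted density [1], and bounded independence, as suggested by [20].

**Proposition 1.** *There is a constant $\rho>0$ such that, for all large $n$, there are sets $X,Y\subseteq\{\pm1\}^n$ with these properties.*

1. *The matrix $S(x,y)=\rho n/2-\langle x,y\rangle$ on $X\times Y$ is nonnegative and has PSD rank $2^{\Omega(n)}$.*
2. *$X$ is an affine image of $\{z\in\mathbb N^\nu:Bz=\mathbf 1\}$, where $n\le\nu=O(n)$ and $B$ is a $\nu\times\nu$ zero-one matrix with three ones in each row and column.*

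*Proof.* Fix a small $\rho$, and put $m=\lfloor\rho^2n/16\rfloor$ and $d=\lceil256\rho^4n\rceil$. Let each coordinate of $x$ be a product of six coordinates of $u\in\{\pm1\}^m$, with all $6n$ indices chosen independently and uniformly. A product of $j$ coordinates of $x$ is constant only if its $6j$ indices can be matched into equal couples. For $1\le j\le4d$, the expected number of constant products is at most
$$\binom nj(6j/m)^{3j}\le(600nj^2/m^3)^j\le O(\rho^2)^j\le3^{-j}.$$
Fix indices with no such product, and let $X$ be the set of all resulting $x$. For uniform $u$, the vector $x$ is $4d$-wise uniform.

Let $Y$ consist of the $y$ with $\langle x,y\rangle\le\rho n/2$ for all $x\in X$. By Hoeffding's inequality, its complement has measure at most $2^me^{-\rho^2n/8}\le e^{-\rho^2n/16}$.

Take a factorisation of $S$ of order $r$. We first rescale it in the standard way. Restrict to the sum of the ranges of the $f(x)$, and change basis so that a matrix of largest determinant in their convex hull is the identity. First-order optimality gives $\operatorname{tr}f(x)\le r$. Also $\operatorname{tr}g(y)\le\max S\le2n$. Set $g=0$ outside $Y$.

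Let $h$ be the part of $g_\rho$ of degree at most $2d$. Then $h(x)=\mathbb E_yK(x,y)g(y)$, where $K(x,y)=\sum_{|U|\le2d}\rho^{|U|}\chi_U(x)\chi_U(y)$. Over the whole cube,
$$\mathbb E_yK(x,y)\big(\rho n/2-\langle x,y\rangle\big)=-\rho n/2,\qquad \mathbb E_yK(x,y)^2\le\Big(\frac{en}{2d}\Big)^{2d}\le e^{\rho^2n/32}.$$
By Cauchy–Schwarz, the $y\notin Y$ contribute $o(1)$ to the first expectation. Hence
$$\operatorname{tr}f(x)h(x)\le-1\qquad\text{for all }x\in X.\tag{1}$$

In Lemma 1, keep only the terms with $|U|,|V|\le d$. Their sum $p$ is PSD-valued and has degree at most $2d$. For each $W\subseteq[n]$,
$$\sum_{\substack{U\triangle V=W\\|U|+|V|>d}}(2\rho)^{2(|U|+|V|)}\le4^{-d}(32\rho^2)^{|W|}(1+256\rho^4)^{n-|W|}\le(e/4)^d.$$
Cauchy–Schwarz on each Fourier coefficient gives
$$\mathbb E\|h-p\|^2\le\mathbb E\|g_\rho-p\|^2\le(e/4)^d\|\Gamma\|^2\le4n^2(e/4)^d.$$
As $\|h-p\|^2$ has degree at most $4d$, it has the same mean under the distribution on $X$. So some $x\in X$ has $\|h(x)-p(x)\|\le2n(e/4)^{d/2}$. Since $\operatorname{tr}f(x)p(x)\ge0$, inequality (1) yields $1\le2nr(e/4)^{d/2}$. This proves the first property.

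Every Boolean relation is a projection of a system of equations $a+b+c=1$ [19]. Using one fixed system for each of the $n$ products gives $O(n)$ equations. Write each equation three times. Replace a variable that now has $3j$ occurrences by $v_0,\dots,v_{3j-1}$, one per occurrence. For each index $i\not\equiv2\pmod3$, add fresh variables $a,b$ and the three equations $v_{i+s}+a+b=1$ for $s=0,1,2$, with indices modulo $3j$. These force the copies to be equal and allow either value. Every variable now occurs in exactly three equations. $\square$

### 4.2 Coin Weighing on Prescribed Scales

The random weighings of Erdős and Rényi [7] may use any coins. We need a version in which the coins allowed on each scale are prescribed.

**Lemma 2.** *Let $L$ be large. Consider an indexed family of at most $2^{L/4}$ sets of coins, called scales. Suppose that each coin lies in exactly $L$ scales and each scale has at most $D\le(L\log L)/16$ coins. Then the scales can each be split in two so that the only integer vector $z\ge-\mathbf 1$ summing to zero on every part is $z=0$.*

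*Proof.* Split the scales independently and uniformly. Only vectors with entries in $\{-1,\dots,D\}$ matter. For a vector $y$ on a scale $s$, let $f_s(y)$ be the probability that both parts sum to zero. It vanishes unless $y$ sums to zero, and at most $\binom{2j-1}{j}\le4^j$ such vectors have a given support of size $j$. For these, the Littlewood–Offord bound [6] gives $f_s(y)\le2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$. Separating $j\le\sqrt L$ from $j>\sqrt L$,
$$\sum_yf_s(y)^L\le1+\sum_{j\ge1}\binom Dj\frac{4^j}{(j+1)^{L/2}}\le1+\sqrt L\,(4D)^{\sqrt L}2^{-L/2}+5^DL^{-L/4}\le1+2^{-L/4}.$$
Each coordinate occurs in exactly $L$ scales, so Finner's generalised Hölder inequality [9] gives
$$\sum_z\prod_sf_s(z|_s)\le\prod_s\Big(\sum_yf_s(y)^L\Big)^{1/L}\le e^{1/L}<2.$$
The left side is the expected number of solutions, including $z=0$. $\square$

### 4.3 From Equations to Paths

A *routing instance* has a digraph with $h$ vertices in $\lambda$ layers, whose arcs go from each layer to the next. It has $p$ requests $(a_i,b_i)$ from the first layer to the last, of which $\chi$ are distinct. Its vertices are partitioned into groups $U$ with positive integer capacities satisfying $\sum_U\operatorname{cap}(U)=p\lambda$.

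A *routing* chooses an $a_i$–$b_i$ path for each $i$ so that each group $U$ receives at most $\operatorname{cap}(U)$ visits. All capacities are then met exactly.

**Proposition 2.** *Let $B$ be as in Proposition 1, let $L$ be large, and let $\nu\ge L^{100}$. There is a routing instance with*
$$h,p=O(\nu/\log L),\qquad\lambda\le L^2,\qquad\chi\le L^{10},\qquad\sum_U|U|\operatorname{cap}(U)=O(L^{12}\nu),$$
*in which the arc counts of the routings, restricted to $\nu$ designated arcs, are exactly the solutions of $Bz=\mathbf1$ in $\mathbb N^\nu$.*

*Proof.* Put $\ell=\lfloor(\log L)/16\rfloor$, $D=L\ell$, $M=L^4$ and $\lambda=\ell(3L+1)+1$. Then $M>\lambda D^2$. Index the layers by times $0,\dots,\lambda-1$. For $0\le s<\ell$, *stage* $s$ runs from time $s(3L+1)$ to time $(s+1)(3L+1)$.

A *line* of *slope* $j\in\{0,\dots,D-1\}$ is a map $\xi(\tau)=o+\tau(j,j^2)$ with values in $\mathbb Z_M^2$. Directions in convex position are a standard way to force unique paths [12]. The discrepancy of unique path systems is studied in [3].

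**Labels** A *label* consists of a stage and a line, so there are $G=\ell DM^2\le L^{10}$ labels. Label the variables independently and uniformly. The *type* of an equation $e$ is the triple of labels of its variables $e_1,e_2,e_3$.

An equation shares variables with at most six others. So the number of equations of a given type has mean $\nu/G^3$ and variance at most $7\nu/G^3$. Since $7G^6<\nu$, Chebyshev's inequality gives a labelling in which every type occurs at most $2\nu/G^3$ times. Fix it. Counting occurrences shows that each label is carried by at most $R=\lfloor2\nu/G\rfloor$ variables. Number the equations of each type from 1, and call these numbers *tags*.

**Scales** For each variable, divide the $3L$ interior times of its stage into three intervals of length $L$, one for each of its equations. Let $w_i(e)+1,\dots,w_i(e)+L$ be the interval that $e_i$ gives to $e$. Let $\xi_i(e)$ and $j_i(e)$ be the line and slope of $e_i$. The *class* of $e$ consists of its tag, the triple $(w_1,w_2,w_3)$, and the differences $j_2-j_1$ and $j_3-j_1$ modulo $D$.

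Given a class, an index $\tau\in[L]$ and points $o_1,o_2,o_3\in\mathbb Z_M^2$, form the scale of all equations in the class with $\xi_i(w_i+\tau)=o_i$ for $i=1,2,3$. Each equation lies in exactly $L$ scales. Moreover:

$(\ast)$ *Distinct equations in one scale have distinct slopes $j_i$, for each $i$.*

Indeed, if one slope agrees, the class makes all three agree. The points $o_i$ then determine the lines, and the $w_i$ determine the stages. So the equations have the same type and tag.

Thus a scale has at most $D$ equations, and a class has $LM^6\le2^{L/4}$ scales. Split the scales by applying Lemma 2 to each class. The total number of scales is at most
$$\frac{2\nu}{G^3}\,(3\ell)^3D^2\cdot LM^6=\frac{54\nu}\ell .$$

**The Digraph** Every vertex has a time and a position in $\mathbb Z_M^2$.

- Each nonempty part $E$ of a scale gives a group $\{E_1,E_2,E_3\}$ of capacity $|E|$. Vertex $E_i$ has time $w_i+\tau$ and position $o_i$.
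- Each line has its own *boundary vertex*, placed on it, at each of the $\ell+1$ stage boundaries. Each of these is a group of capacity $R$. There are $R$ requests from the first to the last.
- Each label has $3L$ private *idle vertices*, placed on its line at the interior times of its stage. All idle vertices form one group, of capacity $3L(RG-\nu/3)$.

Each label has an *idle track*, the path through its idle vertices between its two boundary vertices. Each variable $v$ also has a *track* between the boundary vertices of its label. If $v=e_i$, then at time $w_i(e)+\tau$ this track visits $E_i$, where $E$ is the part with index $\tau$ that contains $e$. The arcs of the digraph are those of the tracks.

Every track follows the line of its label. By $(\ast)$, a non-boundary vertex lies on at most one track of each slope. In particular, the first arc of the track of $v$ lies on no other track, and we designate it.

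We have $p=RDM^2\le2\nu/\ell$ and $h\le324\nu/\ell+(3L+2)G$. The capacities sum to
$$\nu L+(\ell+1)p+3L(\ell p-\nu/3)=p\lambda.$$
Groups have at most $3LG$ vertices. The size bounds follow.

**Correctness** A solution $z$ has exactly $\nu/3$ ones. For each label, send one request of its line along the track of each variable with that label and value 1. Send the other requests along the idle track. This meets all capacities.

Conversely, take a path for a request of slope $j$, and let its arcs have slopes $j_1,\dots,j_{\lambda-1}$. Its endpoints give $\sum_i(j_i,j_i^2)=(\lambda-1)(j,j^2)$ modulo $M$. As $M>\lambda D^2$, this holds over the integers, so $\sum_i(j_i-j)^2=0$. The path therefore keeps slope $j$ and consists of whole tracks.

Let $z_v$ count the uses of the track of $v$ in a routing. The group of $E$ receives $\sum_{e\in E}(Bz)_e=|E|$ visits. Lemma 2, applied to $Bz-\mathbf1$, gives $Bz=\mathbf1$. $\square$

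### 4.4 From Paths to Nested Pairs

A pair around a path can remember which request the path serves. However, a scaffold could score more by pairing paths with each other. We prevent this by forcing the tree of the pairing to have many leaves.

**Proposition 3.** *A routing instance yields at most $2^h$ instances $I_\pi$ of NPSP, each with a bound $K_\pi$ on its score. Each has $O(h+p+\lambda(\sqrt p+\chi))$ contigs and $N=O(\lambda\sum_U|U|\operatorname{cap}(U))$. Every arc is a link. Counting each arc together with its reverse, the scaffolds that attain $K_\pi$, over all $\pi$, give exactly the arc counts of the routings. The same holds if the score counts only pairs.*

*Proof.* Let $\pi$ range over the zero-one vectors on the vertices with $\sum_{u\in U}\pi_u\equiv\operatorname{cap}(U)\pmod2$ for every $U$.

**Contigs** A vertex $u\in U$ becomes a contig of multiplicity $m_u=2\operatorname{cap}(U)+\pi_u$. Each group has a *collector* $z_U$ of multiplicity $c_U=\sum_{u\in U}m_u-\operatorname{cap}(U)$. Put $c=\sum_Uc_U$. The seed $\sigma$, a contig $\kappa$ and the *separators* $s_i,s_i',s_i''$ for $i\in[p]$ have multiplicity 1.

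A *rope* is a chain of $\Lambda=2\lambda+3$ new contigs of equal multiplicity, whose inner ends have no other links. A scaffold can only traverse it completely. We use a rope $F$ of multiplicity $c$, and ropes named $R_0,\dots,R_p$ and $T_1,\dots,T_p$, identified as follows.

Order the requests so that equal ones are consecutive. Take a prime $q=O(\sqrt p)$ with $q(q-1)\ge p$. Put $\beta(i)=\lceil i/q\rceil$ and $\alpha(i)=\sum_{j\le i}\beta(j)\bmod q$. For $0<i,j<p$, identify $R_i$ with $R_j$ when $\alpha(i)=\alpha(j)$. Identify $T_i$ with $T_j$ when the requests are equal and $\beta(i)=\beta(j)$. Each of these ropes has multiplicity twice its number of names. There are $O(q+\chi)$ ropes, which gives the size bounds.

**Links** Besides the arcs and the links inside ropes, take the following links and their reverses, for $i\in[p]$ and $u\in U$:
$$R_{i-1}\to s_i\to T_i,\qquad\bar T_i\to s_i'\to R_i,\qquad\bar R_i\to s_i''\to\bar R_{i-1},$$
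$$T_i\to a_i,\qquad b_i\to\bar T_i,\qquad R_p\to\kappa\to\bar R_p,$$
$$\bar F\to\sigma\to F,\qquad F\to u\to z_U\to F,\qquad z_U\to R_0 .$$

Call $R_{i-1}^+,T_i^-,R_i^-$ *junction ends*. The separators with index $i$ are the edges of a triangle on these three ends. The union of these triangles is a simple graph. Indeed, $T_i$ determines $\beta(i)$, and so does $\alpha(i)-\alpha(i-1)$. Given $\beta(i)$, either $\alpha(i-1)$ or $\alpha(i)$ determines $i$, because $q$ is prime. Finally, $R_0$ and $R_p$ each have one name.

**Attaining the Bound** Put $K_\pi=N-(\lambda+5)p-3$. Given a routing $P_1,\dots,P_p$ with $n_u$ visits to $u$, take $\pi_u=n_u\bmod2$. Let $W$ be the concatenation of $(m_u-n_u)/2$ copies of $F\,u\,z_U$ for every $u$. Consider the scaffold
$$\sigma\,WR_0\,J_1\,\bar R_0\bar W,\qquad J_i=s_i\,T_iP_i\bar T_i\,s_i'\,R_iJ_{i+1}\bar R_i\,s_i'',\qquad J_{p+1}=\kappa .$$
It uses all $N$ copies. Pair each of the $2p+1$ words $WR_0$, $T_i$, $R_i$ with its displayed reverse. A word of length $j$ scores $2j-1$, and $(\lambda+3)p+2$ letters remain unpaired. The score is $K_\pi$.

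**Strands** Now take any scaffold and pairing of $I_\pi$. A *strand* is the nonempty word between two consecutive rope traversals. A strand that meets a junction end is a single separator. Any other strand is, up to reversal, $\sigma$, $\kappa$, or a path of the digraph possibly followed by a collector.

A strand of the last kind starts at $F^+$ or some $T_i^+$, and finishes at $F^-$, $R_0^-$ or some $T_j^+$. If it joins a rope end to itself, that end is therefore some $T_i^+$, and the strand is an $a_i$–$b_i$ path.

**Counting Leaves** For each $j\in[\Lambda]$, count the copies of $j$-th contigs of ropes that are unused or unpaired. Fix $j$ minimising this count, and call the minimum $d$. Keep only the chords on $j$-th contigs. They cut the circle into *segments* and the disc into *faces*. A segment is *plain* if it contains exactly one strand. A face is plain if all its segments are. At most $d$ segments, hence at most $d$ faces, are not plain.

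We claim that there are at least

- $3p-2d$ plain segments whose strand is a separator, and
- $p+2-2d$ *plain leaves*, that is, plain faces bounded by one chord.

If there is no chord, then $d\ge4p+2$ and the claims are vacuous. So assume there is one.

Full use of the ropes meets junction ends $6p$ times. The traversals that carry a kept chord account for at least $6p-2d$ of these meetings, and at most $2d$ of those lie in non-plain segments. The rest occur two by two in plain separator segments. This proves the first claim.

The faces are the nodes of a tree whose edges are the chords, so $\sum_f(\deg f-2)=-2$. A chord joins opposite traversals of one rope, so the two segments next to it in a face meet the same end of that rope. Hence a plain face with a separator has only separators as strands. They form a closed trail in a simple graph, so this face has degree at least 3.

Let $s_f$ count the plain separator segments of $f$. A plain face other than a leaf satisfies $\deg f-2\ge s_f/3$. Every other face has $\deg f\ge s_f+1$, and so $\deg f-2\ge s_f/3-1$. Summing shows that the number of plain leaves is at least $2+(3p-2d)/3-d\ge p+2-2d$. This proves the second claim.

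**Bounding the Score** The strand of a plain leaf joins an end to itself. So at least $p-2d$ plain leaves contain a request path. The $\lambda$ letters of such a path are unpaired in the full pairing, since no pair can leave the segment and each of these contigs occurs only once in it. The $3p+2$ separators and contigs $\sigma,\kappa$ cannot be paired either. The number $P$ of paired positions thus satisfies
$$P\le N-\Lambda d-(3p+2)-\lambda(p-2d)=N-(\lambda+3)p-2-3d.\tag{2}$$

Let $\theta$ be the number of maximal runs of paired positions on the circle. Each segment counted in the two claims has paired endpoints and an unpaired letter. Hence $\theta\ge4p+2-4d$. Exactly $P-\theta$ steps of the scaffold join two paired positions, and each adjacency uses two such steps of its own. Therefore
$$\text{score}\le P/2+(P-\theta)/2\le K_\pi-d.\tag{3}$$
So attaining $K_\pi$ forces $d=0$. If only pairs count, (2) gives the same conclusion for the bound $(N-(\lambda+3)p-2)/2$, which the displayed scaffold attains.

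**Recovering the Routing** Let $d=0$. All ropes are fully used, and at least $p$ leaves contain request paths. Each lies on the $T_i^+$ side of a kept chord on some $T_i$, and there are exactly $p$ such chords. Hence these paths serve precisely the $p$ requests.

The ends $F^-$ and $R_0^-$ are met $c+2$ times, each time next to an end of the seed or the right end of a collector. So all collector copies occur. The left ends of the copies of $z_U$ are next to $c_U$ distinct occurrences of vertices of $U$, none of them on these $p$ paths. The paths therefore visit $U$ at most $\sum_{u\in U}m_u-c_U=\operatorname{cap}(U)$ times, and form a routing.

Equality then holds for every $U$. So every other occurrence of a vertex has a collector at its right end, and no arc is used outside the routing. $\square$

### 4.5 Proof of Theorem 2

Put $L=\lfloor\mu^{1/100}\rfloor$ and $n=\lfloor\varepsilon k\log L\rfloor$, for a small absolute constant $\varepsilon$. If $\mu_0$ is large, then $\nu\ge n\ge k\ge L^{100}$, so Propositions 1–3 apply. Each $I_\pi$ has $O(\nu/\log L)$ contigs, which is at most $k$ for small $\varepsilon$. In particular $h\le k$. Add isolated contigs of multiplicity 1 to reach exactly $k$. Then $N=O(L^{15}k)\le\mu k$.

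Discard the $\pi$ for which $K_\pi$ is not attained. For the others, an affine map $\varphi_\pi$ sends $Q^*(I_\pi)$ onto $\operatorname{conv}X_\pi$, where $\bigcup_\pi X_\pi=X$. Suppose that each $Q^*(I_\pi)$ has a formulation of cost at most $Z$. Fixing $\pi$ and the binary variables gives a *piece*, which is an affine slice of a PSD cone. Each $x\in X$ is a vertex of the cube, so it is the image of a matrix $A_x$ in some piece.

For $y\in Y$, the function $\rho n/2-\langle\cdot,y\rangle$ pulls back to a nonnegative affine function on each nonempty piece. Within the smallest face of the cone containing it, the piece is strictly feasible. By conic duality, the function therefore equals $\operatorname{tr}(AG_y)+c_y$ at every point $A$ of the piece, for some $G_y\succeq0$ and $c_y\ge0$. This is the usual factorisation argument [10].

Let $g(y)$ be block diagonal, with one block $G_y\oplus c_y$ per piece. Let $f(x)$ equal $A_x\oplus1$ in the block of its piece and zero elsewhere. Then $S(x,y)=\operatorname{tr}f(x)g(y)$, and the order is at most $2^{h+1}Z$. Proposition 1 gives
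$$Z\ge2^{\Omega(n)-k-1}=\mu^{\Omega(k)}$$
when $\mu_0$ is large. So at least one $I_\pi$ has the required property. $\square$

## 5 Conclusion

For mean multiplicity at most $\mu$, with $\mu_0\le\mu\le2^k$, the worst-case optimal cost of a formulation of $Q(I)$ is $\min(\mu,k)^{\Theta(k)}$. No choice of valid inequalities, auxiliary variables or semidefinite constraints brings the model of [4] below this bound, even if only the optimal scaffolds must be represented.

The bound concerns formulations that retain the link counts, and is not a bound on the time needed to find one optimum. The hard instances also have many repeats and some large multiplicities, so they do not conflict with the good behaviour observed on chloroplast data. We leave open the constant in the exponent, and whether a polynomial-size formulation can manage with $O(k\log k)$ binary variables.
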